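\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{thrm}{Theorem}[section]
\newtheorem{prpstn}[thrm]{Proposition}
\newtheorem{lmm}[thrm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfntn}[thrm]{Definition}
\newtheorem{rmrk}[thrm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Gr}{\mathcal{G}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Om}{\Omega}
\newcommand{\oO}{\overline{\Omega}}
\newcommand{\e}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\co}{\operatorname{co}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Chattering without tangent dynamics: junction conditions for optimal control problems on transversal multi-domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
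\maketitle

\begin{abstract}
We consider finite horizon control problems on polyhedral multi-domains, with bounded Lipschitz data and convex augmented dynamics in each cell, when no Filippov velocity is tangent to any stratum of the interface. The crossing directions around each point then have exactly one source and one sink. Trajectories may chatter nevertheless: for an arrangement of hyperplanes, such dynamics exist if and only if there is a stratum of codimension three. We show that chattering is the exact obstruction to well-posedness. Comparison holds for bounded Ishii solutions, even for nonconvex Hamiltonians dominated by the dynamics, if and only if no trajectory starts by chattering. Otherwise some Lipschitz final cost has no continuous solution under any junction condition. Bilateral solutions are unique for all bounded lower semi-continuous final costs if and only if no trajectory ends by chattering. In an explicit example in $\R^3$, no junction condition on subdifferentials restores uniqueness.
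\end{abstract}

\section*{Introduction}
This paper concerns Hamilton--Jacobi--Bellman (HJB) equations on a partition of $\R^d$ into cells, each with its own dynamics and running cost. Junction conditions are usually built from the velocities which are tangent to the interfaces. We ask what happens when there are none. No trajectory can then slide, and every tangential condition is void. Is such an interface harmless?

Viscosity solutions for discontinuous Hamiltonians go back to Ishii \cite{I}. Tangential equations on the strata were introduced by Bressan and Hong \cite{BH}, and the essential dynamics by Barnard and Wolenski \cite{BW}. Comparison principles are proved in \cite{RZ} under full controllability and in \cite{BC,BCbook} under normal controllability; see also \cite{JZ}. For lower semi-continuous (lsc) final costs one uses the bilateral solutions of \cite{BJ,Fr}. Following the work \cite{HZ} on state constraints, Ghilli, Rao and Zidani \cite{GRZ} study these solutions on crossing hyperplanes. Their hypothesis (H3) requires each stratum of the interface either to be controllable or to carry no tangent dynamics. Strata of the second kind are treated as places where chattering does not occur. Our question comes from this alternative.

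More restrictive forms of transversality are known to give well-posedness. We refer to \cite{S,DS} for Hamilton--Jacobi equations with discontinuous coefficients. For differential equations, a Lipschitz flow is constructed in \cite{BSKR} when each hypersurface is crossed in the same direction by all the fields around the junction. The uniqueness theory for intersecting surfaces in \cite[\S10]{F} excludes infinitely many switchings by assumption. In our setting, different pieces of one hyperplane may be crossed in opposite directions, and nothing is assumed on switchings.

We work with polyhedral cells and bounded Lipschitz data, and we suppose that all strata of the interface are transversal. We first prove that each point has exactly one adjacent cell with no exit, and one with no entrance. For orthogonal hyperplanes, this says that the crossing directions form a \emph{unique sink orientation} of a cube, an object from linear complementarity \cite{StW,SzW}. It follows that there is no chattering in codimension at most two, nor where $k+1$ cells meet in codimension $k$. At the crossing of three planes, however, four constant vectors suffice to produce a Zeno spiral, and the spiral survives perturbation.

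We then show that chattering departures are the only obstruction to the continuous theory, and chattering arrivals the only obstruction to the lsc theory. Without them, the envelopes of the Hamiltonian already determine the solution. With chattering departures, no junction condition yields continuous solutions for all Lipschitz final costs. For chattering arrivals we give an example in which no condition of bilateral type yields uniqueness. To our knowledge these criteria are new. The examples also show that the essential dynamics can miss optimal trajectories, and that some statements of \cite{GRZ} need further hypotheses (Remarks \ref{Rlower} and \ref{Ress}).

Several tools are borrowed. Counting solutions by the degree is familiar in complementarity theory \cite{CPS}. Oriented cubes and return maps are used for switching networks in \cite{GP}. The cyclic orientation in our example appears in \cite{StW}, and related spirals are known for reflection problems in an octant \cite{BE}.

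Section \ref{Smain} contains the setting and the statements, and Section \ref{Straj} describes the trajectories. Continuous and bilateral solutions are studied in Sections \ref{Scont} and \ref{Slsc}, and the examples in Section \ref{Sex}. The main theorems are deduced in Section \ref{Sproof}, and Section \ref{Sstab} gives a stability result. The Appendix recalls the invariance theorems that we use.

\section{Setting of the problem and main results}\label{Smain}
\subsection{Notations}
We write $\co$ for the convex hull, $B(x,r)$ for an open ball, and usc for upper semi-continuous. The horizon $T>0$ is fixed and solutions are defined on $(0,T]\times\R^d$. The viscosity superdifferential and subdifferential are denoted by $D^+u$ and $D^-u$. Their elements are written $(\sigma,\xi)\in\R\times\R^d$.

\subsection{Assumptions}
\begin{description}
\item[(H1)] The \emph{cells} $\Om_1,\dots,\Om_m$ are disjoint open convex polyhedra whose closures cover $\R^d$. Any two closures meet in a common face, possibly empty.
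\end{description}
This includes every finite arrangement of hyperplanes. The \emph{strata} are the relative interiors of the faces of the $\oO_i$, and a \emph{wall} is a stratum of codimension one. We set
\[
\Gamma=\R^d\setminus\bigcup_i\Om_i,\qquad I(x)=\{i\,:\,x\in\oO_i\},
\]
and denote by $\T(x)$ the tangent space of the stratum containing $x$. Let $A$ be a compact metric space.
\begin{description}
\item[(HF)] The maps $f_i:\R^d\times A\to\R^d$ and $\ell_i:\R^d\times A\to\R$ are continuous, bounded by $M$ and $L$-Lipschitz in $x$. The sets
\[
G_i(x)=\{(f_i(x,a),c)\,:\,a\in A,\ \ell_i(x,a)\le c\le M\}
\]
are convex.
\end{description}
Put $F_i(x)=f_i(x,A)$ and
\[
F(x)=\co\bigcup_{i\in I(x)}F_i(x),\qquad G(x)=\co\bigcup_{i\in I(x)}G_i(x).
\]
The transversality assumption is the first alternative in (H3) of \cite{GRZ}.
\begin{description}
\item[(HT)] $F(x)\cap\T(x)=\emptyset$ for every $x\in\Gamma$.
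\end{description}
The second alternative, that $F(x)$ contains a ball around $0$, passes to the boundary of a stratum by upper semi-continuity. So under (H3), condition (HT) holds near every uncontrollable stratum. Controllable strata are not treated here: \emph{(H1), (HF) and (HT) are assumed throughout.}

A \emph{trajectory} is a Lipschitz solution of $\dot y\in F(y)$, and a \emph{process} is a Lipschitz solution of $(\dot y,\dot\eta)\in G(y)$. Every trajectory becomes a process with $\dot\eta=M$. For a bounded lsc final cost $\vp$, the value function is
\[
v(t,x)=\inf\{\vp(y(T))+\eta(T)-\eta(t)\,:\,(y,\eta)\text{ is a process on }[t,T],\ y(t)=x\}.
\]
With $H_i(x,\xi)=\max_{a\in A}\{-f_i(x,a)\cdot\xi-\ell_i(x,a)\}$, the HJB system is
\begin{equation}\label{HJB}
-\partial_tu+H_i(x,Du)=0\ \text{ in }(0,T)\times\Om_i,\quad i=1,\dots,m,\qquad u(T,\cdot)=\vp .
\end{equation}

We also consider continuous Hamiltonians $K_1,\dots,K_m$ which are dominated by the dynamics in the following sense.
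\begin{description}
\item[(HK)] There is $C$ such that, for all $i,x,y,\xi,\zeta$,
\begin{gather*}
|K_i(x,0)|\le C,\qquad |K_i(x,\xi)-K_i(y,\xi)|\le C|x-y|(1+|\xi|),\\
K_i(x,\xi)-K_i(x,\zeta)\le\max_{f\in F_i(x)}f\cdot(\zeta-\xi).
\end{gather*}
\end{description}
The $H_i$ satisfy (HK). So do the Isaacs Hamiltonians of games with bounded Lipschitz data and velocities in $F_i(x)$.

\subsection{Crossing graphs. Zeno trajectories}
A wall separates two cells. Along the wall, $F$ is continuous and convex valued, and contains no tangent vector. Hence all velocities cross the wall in the same direction. The wall is an \emph{exit} of one cell and an \emph{entrance} of the other, and we draw an edge from the first cell to the second.

A wall is \emph{at $x$} if its closure contains $x$. The \emph{crossing graph} $\Gr(x)$ is the directed graph induced on $I(x)$. Its edges are the walls at $x$. A \emph{sink} is a vertex with no outgoing edge, and a \emph{source} is a vertex with no incoming edge.

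A time $s$ is a \emph{contact} of a trajectory $y$ if $y(s)\in\Gamma$. We say that $y$ has a \emph{Zeno departure} from $y(s_0)$ if contacts $s>s_0$ accumulate at $s_0$. It has a \emph{Zeno arrival} at $y(s_0)$ if contacts $s<s_0$ accumulate at $s_0$. The two conditions of interest are the following.
\begin{description}
\item[(ND)] No trajectory has a Zeno departure.
\item[(NA)] No trajectory has a Zeno arrival.
\end{description}

\subsection{Main results}
\begin{dfntn}[Ishii solutions]
A bounded usc function $u$ is an \emph{Ishii subsolution} for $(K_i)$ if
\[
-\sigma+\min_{i\in I(x)}K_i(x,\xi)\le0\qquad\text{for all }t<T,\ x\in\R^d,\ (\sigma,\xi)\in D^+u(t,x).
\]
A bounded lsc function $u$ is an \emph{Ishii supersolution} if $-\sigma+\max_{i\in I(x)}K_i(x,\xi)\ge0$ for all $t<T$, $x\in\R^d$ and $(\sigma,\xi)\in D^-u(t,x)$.
\end{dfntn}

\begin{dfntn}[Bilateral solutions]
A bounded lsc function $u$ is a \emph{bilateral solution} with final cost $\vp$ if
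\begin{equation}\label{bil}
\min_{i\in I(x)}H_i(x,\xi)\le\sigma\le\max_{i\in I(x)}H_i(x,\xi)
\end{equation}
for all $t<T$, $x\in\R^d$ and $(\sigma,\xi)\in D^-u(t,x)$, and if
\begin{equation}\label{fin}
u(T,x)=\liminf_{s\uparrow T,\ y\to x}u(s,y)=\vp(x)\qquad\text{for all }x\in\R^d.
\end{equation}
\end{dfntn}

\begin{thrm}\label{Tsink}
Assume (H1), (HF), (HT). Let $x$ belong to a stratum of codimension $k$.
\begin{enumerate}[(i)]
\item $\Gr(x)$ has exactly one sink $i^+(x)$ and exactly one source $i^-(x)$.
\item If $\Gr(x)$ has no directed cycle, there is no Zeno departure from $x$ and no Zeno arrival at $x$. This is the case if $k\le2$, and also if exactly $k+1$ cells meet at $x$.
\end{enumerate}
\end{thrm}
For $k$ orthogonal hyperplanes, $\Gr(x)$ is an oriented $k$-cube, and its faces are the graphs of the neighbouring strata. By (i), every face has a unique sink.

\begin{thrm}\label{Tcont}
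Assume (H1), (HF), (HT). The following are equivalent.
\begin{enumerate}[(i)]
\item (ND) holds.
\item For all $(K_i)$ satisfying (HK), if $u$ is an Ishii subsolution, $w$ is an Ishii supersolution and $u(T,\cdot)\le w(T,\cdot)$, then $u\le w$.
\item For every bounded continuous $\vp$, the value function is continuous.
\item For every bounded Lipschitz $\vp$, some continuous function on $(0,T]\times\R^d$ solves \eqref{HJB} in the viscosity sense, with no condition imposed on $\Gamma$.
\end{enumerate}
\end{thrm}

\begin{thrm}\label{Tlsc}
Assume (H1), (HF), (HT). For every bounded lsc $\vp$, the value function is a bilateral solution. It is the only one for every such $\vp$ if and only if (NA) holds.
\end{thrm}

\begin{thrm}\label{Tarr}
Suppose that the cells are cut out by finitely many hyperplanes. If there is no stratum of codimension three, then (HF) and (HT) imply (ND) and (NA). Otherwise, each of (ND) and (NA) fails for some dynamics which satisfies (HT) and is single-valued and constant in each cell.
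\end{thrm}

Conditions (ND) and (NA) are independent, and the crossing graphs do not determine them (Proposition \ref{Pex}). In general, uniqueness in Theorem \ref{Tlsc} cannot be recovered by strengthening \eqref{bil} (Proposition \ref{Pno}).

\begin{rmrk}\label{Rlower}
Under (HT) the tangential inequalities of \cite{GRZ} are void, and only the second inequality of \eqref{bil} is imposed on $\Gamma$ there. The first one cannot be omitted. Take $d=1$, $\Gamma=\{0\}$, $f_i=1$ and $\ell_i=\vp=0$. Then $v=0$, but the indicator function of $\{t-T<x<0\}$ satisfies all the remaining conditions.
\end{rmrk}

\section{Main properties of the trajectories}\label{Straj}
Replacing each $f_i$ by $-f_i$ preserves the assumptions. It exchanges sinks with sources and departures with arrivals. Each statement on trajectories below thus has a \emph{reversed} form.

\begin{lmm}\label{Lcount}
Let $y$ be a trajectory with $y(s_0)$ in a stratum $\M\subset\Gamma$. Then $y(s)\notin\M$ for all $s\ne s_0$ near $s_0$. In particular, the set of contacts is countable.
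\end{lmm}
\begin{proof}
Let $x=y(s_0)$. By (HT) and separation, there is $\nu\perp\T(x)$ with $\nu\cdot f>0$ on $F(x)$. Since $F$ is usc, $\nu\cdot y$ is strictly increasing near $s_0$. On the other hand, $z\mapsto\nu\cdot z$ is constant on $\M$.
\end{proof}

Given a cell $\Om_i$ and one of its walls $W$, let $d_W$ be the affine function which vanishes on $W$, is positive in $\Om_i$, and has a unit gradient $n_W$.

\begin{lmm}\label{Lwall}
There is $\Lambda\ge L$ such that, for all $x\in\oO_i$ and $f\in F_i(x)$,
\[
n_W\cdot f\ge-\Lambda d_W(x)\ \text{ if $W$ is an entrance of $\Om_i$},\qquad
n_W\cdot f\le\Lambda d_W(x)\ \text{ if $W$ is an exit}.
\]
\end{lmm}
\begin{proof}
The inequalities hold on $\overline W=\oO_i\cap\{d_W\le0\}$ by continuity. By Hoffman's bound \cite{H}, the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. So $\dist(x,\overline W)\le c\,d_W(x)$ on $\oO_i$, and it remains to use that $f_i$ is Lipschitz.
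\end{proof}

We call a ball $B(\bar x,r)$ \emph{small} if every stratum meeting it has $\bar x$ in its closure. In a small ball, each $\oO_i$ with $i\in I(\bar x)$ coincides with the cone
\[
C_i=\{z\,:\,d_W(z)\ge0\text{ for every wall $W$ of $\Om_i$ at }\bar x\}.
\]

\subsection{The outgoing cell}
\begin{prpstn}\label{Psink}
Every graph $\Gr(\bar x)$ has exactly one sink.
\end{prpstn}
\begin{proof}
We count the solutions of one implicit Euler step. Take $\bar x=0$ and a small ball $B=B(0,r)$. Fix $a\in A$ and $h>0$ with $hM<r$ and $h\Lambda<1$. Every $z\in B$ belongs to $\T(z)$, so (HT) gives
\begin{equation}\label{noeuler}
z\notin hF(z)\qquad\text{for all }z\in B\cap\Gamma .
\end{equation}
Each map $g_i=hf_i(\cdot,a)$ is a contraction of $\R^d$. Its fixed point $z_i$ lies in $B$.

\emph{Step 1: a vertex $i\in I(0)$ is a sink if and only if $z_i\in\Om_i$.}
Suppose that $z_i\in\Om_i$ and that $W$ is an exit of $\Om_i$ at $0$. Then
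\[
0<d_W(z_i)=n_W\cdot g_i(z_i)\le h\Lambda d_W(z_i),
\]
which is impossible.

Conversely, let $i$ be a sink and let $\Pi$ be the projection onto $C_i$. The contraction $\Pi\circ g_i$ has a fixed point $z$, and $z\in C_i\cap B\subset\oO_i$. The vector $w=g_i(z)-z$ is normal to $C_i$ at $z$. Every wall $W$ of $\Om_i$ at $0$ is an entrance, so $d_W(z)=0$ implies $n_W\cdot w=n_W\cdot g_i(z)\ge0$. Thus $w$ also lies in the tangent cone of $C_i$ at $z$, and $w=0$. Hence $z_i=z\in\oO_i$, and \eqref{noeuler} gives $z_i\in\Om_i$.

\emph{Step 2: counting.}
Let $(\lambda_i^\e)$ be a continuous partition of unity, with $\lambda^\e_i=0$ at distance more than $\e$ from $\Om_i$. Set $g^\e=\sum_i\lambda_i^\e g_i$. Since $|g^\e|\le hM<r$, the Brouwer degree of $\mathrm{Id}-g^\e$ on $B$ at $0$ equals $1$.

For small $\e$, no fixed point of $g^\e$ lies within distance $\e$ of $\Gamma$, because a limit of such points would violate \eqref{noeuler}. At the other points of $\Om_i$ we have $g^\e=g_i$. Hence, for small $\e$, the fixed points of $g^\e$ are exactly those $z_i$ which lie in $\Om_i$. Each has index $1$, since $g_i$ is a contraction. So there is exactly one.
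\end{proof}

\begin{lmm}\label{Ltrap}
Let $B=B(\bar x,r)$ be small and let $i=i^+(\bar x)$.
\begin{enumerate}[(i)]
\item $i^+(x)=i$ for all $x\in B\cap\oO_i$.
\item A trajectory starting in $B\cap\Om_i$ remains in $\Om_i$ as long as it remains in $B$.
\item A solution of $\dot y\in F_i(y)$ starting in $B\cap\oO_i$ remains in $\oO_i$, and hence is a trajectory, as long as it remains in $B$.
\item Let $y$ be a trajectory with $y(0)=\bar x$. If it has no Zeno departure at time $0$, it lies in $\Om_i$ on some interval $(0,\delta)$. Otherwise it avoids $\Om_i$ on some interval $(0,\delta)$, and lies outside $\oO_i$ at arbitrarily small positive times.
\end{enumerate}
\end{lmm}
\begin{proof}
Every wall at a point of $B$ is a wall at $\bar x$, which gives (i). While a trajectory is in $B\cap\Om_i$, we have $\frac{d}{ds}d_W(y)\ge-\Lambda d_W(y)$ for all walls of $\Om_i$ at $\bar x$. These quantities stay positive, which gives (ii). For (iii), write $\dot y=f_i(y,\alpha)$ with $\alpha$ measurable, keep this control, and approximate the initial point from $\Om_i$.

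In the first case of (iv), $y$ lies in a single cell $\Om_j$ on some $(0,\delta)$. If $\Om_j$ had an exit $W$ at $\bar x$, Lemma \ref{Lwall} and Gronwall's inequality would give $d_W(y)\le0$ there. So $j$ is a sink and $j=i$. In the second case, suppose that $y$ visits $\Om_i$ at arbitrarily small times. By (ii) it then has no contact in $(0,r/M)$, a contradiction. So $y$ avoids $\Om_i$ on some $(0,\delta)$. By Lemma \ref{Lcount}, it lies in other cells at all but countably many of these times.
\end{proof}

\subsection{Acyclic junctions}
\begin{prpstn}\label{Pacyc}
If $\Gr(\bar x)$ has no directed cycle, there is no Zeno departure from $\bar x$ and no Zeno arrival at $\bar x$.
\end{prpstn}
\begin{proof}
We argue by induction on the codimension of the stratum $\M$ of $\bar x$. Codimension zero is trivial. Number the vertices of $\Gr(\bar x)$ so that the numbers increase along edges, and let $y(0)=\bar x\in\Gamma$.

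By Lemma \ref{Lcount}, on some $(0,\delta)$ the trajectory avoids $\M$ and stays in a small ball. The strata that it visits have smaller codimension, and their graphs are subgraphs of $\Gr(\bar x)$. By induction, the contacts in $(0,\delta)$ are isolated. At such a contact $s$, Lemma \ref{Ltrap}(iv) and its reversed form show that $y$ passes from the source of $\Gr(y(s))$ to its sink.

A maximal directed path from that source has positive length, because $y(s)\in\Gamma$, and it ends at the unique sink. So each contact increases the number of the current cell, and $(0,\delta)$ contains finitely many contacts. Arrivals are treated by reversing time.
\end{proof}

\subsection{The value function}
The map $G$ is bounded and usc, with compact convex values. Hence processes with bounded initial data form a relatively compact set, and their uniform limits are processes \cite[Section 4.1]{CLSW}. It follows that $v$ is bounded and lsc and that optimal processes exist. By dynamic programming, $v(s,y(s))+\eta(s)$ is nondecreasing along every process and constant along optimal ones.

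\begin{lmm}\label{Lver}
Let $u$ be bounded and lsc, with the following two properties.
\begin{enumerate}[(a)]
\item From every $(t,x)$ with $t<T$ starts a process such that $u(s,y(s))+\eta(s)\le u(t,x)+\eta(t)$ for $s>t$ near $t$.
\item For all $t\le T$, $x\in\R^d$ and $a\in A$, with $j=i^-(x)$, the solution of $\dot y=f_j(y,a)$, $y(t)=x$, satisfies
\[
u(s,y(s))\le u(t,x)+\int_s^t\ell_j(y,a)\qquad\text{for $s<t$ near $t$.}
\]
\end{enumerate}
Then $u$ is a bilateral solution with final cost $u(T,\cdot)$. This applies to $u=v$.
\end{lmm}
\begin{proof}
Let $(\sigma,\xi)\in D^-u(t,x)$. The difference quotients of the process in (a) have a cluster point $(f,c)\in G(x)$, and $\sigma+f\cdot\xi+c\le0$. This gives the second inequality of \eqref{bil}. Dividing by $t-s$ in (b) gives $-\sigma-f_j(x,a)\cdot\xi\le\ell_j(x,a)$ for all $a$, that is, $H_j(x,\xi)\le\sigma$. Condition \eqref{fin} follows from (b) at $t=T$ and lower semi-continuity.

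The arcs in (b) are trajectories near $t$, by the reversed Lemma \ref{Ltrap}(iii). So $v$ has both properties by dynamic programming.
\end{proof}

\section{Continuous solutions and Zeno departures}\label{Scont}
The first result does not require (ND). It shows that junction conditions have nothing to select among continuous functions.

\begin{prpstn}\label{Pcont}
If $u\in C((0,T]\times\R^d)$ solves \eqref{HJB} in the viscosity sense, then $u=v$.
\end{prpstn}
\begin{proof}
\emph{Step 1: $u\le v$.}
Along a process, set $g(s)=u(s,y(s))+\eta(s)$. Apply Theorem \ref{Tinv}(ii) to $-u-\eta$ and $\{1\}\times G_i$ in each cell. It shows that $g$ is nondecreasing on every interval without contacts.

Suppose that $g(s_1)>g(s_2)$ with $s_1<s_2$. By Lemma \ref{Lcount}, some level strictly between these values is not attained at a contact. The last time in $[s_1,s_2]$ at which $g$ takes this level gives a contradiction. So $g$ is nondecreasing, and $u\le v$.

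\emph{Step 2: $u\ge v$.}
Fix $(t,x)$. By compactness, there is a largest $\tau\le T$ for which some process from $(t,x)$ satisfies $u(\tau,y(\tau))+\eta(\tau)\le u(t,x)+\eta(t)$. Suppose that $\tau<T$. Let $i=i^+(y(\tau))$ and take $x_n\in\Om_i$ converging to $y(\tau)$.

Theorem \ref{Tinv}(i), applied to $u+\eta$ and $\{1\}\times G_i$, gives processes from $(\tau,x_n)$ along which $u+\eta$ does not exceed its initial value while they stay in $\Om_i$. By Lemma \ref{Ltrap}(ii), they stay there for a time bounded below independently of large $n$. A limit of these processes contradicts the choice of $\tau$. Hence $\tau=T$ and $u(t,x)\ge v(t,x)$.
\end{proof}

Under (ND), Ishii's inequalities imply the equation of the outgoing cell up to its boundary.

\begin{lmm}\label{Lbdry}
Assume (ND) and (HK). Let $B=B(\bar x,r)$ be small, let $i=i^+(\bar x)$ and let $u$ be an Ishii subsolution. Suppose that $\psi\in C^1$ and that $u-\psi$ has a local maximum, relative to $(0,T)\times\oO_i$, at a point $(t_0,x_0)$ with $x_0\in B$. Then
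\[
-\partial_t\psi(t_0,x_0)+K_i(x_0,D\psi(t_0,x_0))\le0 .
\]
The opposite inequality holds for Ishii supersolutions at relative local minima.
\end{lmm}
\begin{proof}
\emph{Step 1: the value $u(t_0,x_0)$ is a limit of values in $\Om_i$.}
By (HK), $K_j(x,\xi)\ge-C-\max_{f\in F(x)}f\cdot\xi$ for all $j\in I(x)$. Hence Theorem \ref{Tinv}(i) applies to $-u-Ct$ and $\{1\}\times F$. It gives a trajectory from $(t_0,x_0)$ with
\begin{equation}\label{acc}
u(s,y(s))\ge u(t_0,x_0)-C(s-t_0).
\end{equation}
By (ND) and Lemma \ref{Ltrap}(i), (iv), we have $y(s)\in\Om_i$ for $s>t_0$ near $t_0$.

\emph{Step 2: a barrier.}
We may assume that the maximum is strict on a compact relative neighbourhood $N\subset(0,T)\times(B\cap\oO_i)$. Let $\beta=\sum_W\log d_W$, the sum being over the walls of $\Om_i$ at $\bar x$. On $N$, this function is bounded above and equals $-\infty$ on $\partial\Om_i$. So $u-\psi+\e\beta$ attains its maximum over $N$ at a point $(t_\e,x_\e)$ with $x_\e\in\Om_i$. Comparison with the points in \eqref{acc} gives
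\[
\liminf_{\e\to0}(u-\psi)(t_\e,x_\e)\ge(u-\psi)(t_0,x_0).
\]
Hence $(t_\e,x_\e)\to(t_0,x_0)$, and $-\partial_t\psi+K_i(x_\e,D\psi-\e D\beta)\le0$ at $(t_\e,x_\e)$ for small $\e$.

All the walls in the sum are entrances. By (HK) and Lemma \ref{Lwall},
\[
K_i(x_\e,D\psi)-K_i(x_\e,D\psi-\e D\beta)\le\e\max_{f\in F_i(x_\e)}\sum_W\frac{-n_W\cdot f}{d_W(x_\e)}\le\e m\Lambda .
\]
The claim follows as $\e\to0$.

Finally, if $w$ is a supersolution, then $-w$ is a subsolution for the Hamiltonians $-K_j(x,-\xi)$. These also satisfy (HK).
\end{proof}

\begin{prpstn}\label{Pcomp}
Assume (ND) and (HK). If $u$ is an Ishii subsolution, $w$ is an Ishii supersolution and $u(T,\cdot)\le w(T,\cdot)$, then $u\le w$.
\end{prpstn}
\begin{proof}
Suppose that $u>w$ somewhere, and set $\tilde u=u-\gamma/t-\delta\sqrt{1+|x|^2}$. Choose $\gamma>0$ and then $\delta>0$ so small that $\tilde u>w$ somewhere and $\kappa:=\gamma/T^2-M\delta>0$. Each $K_j$ is $M$-Lipschitz in $\xi$, so $\tilde u$ satisfies the subsolution inequalities for $(K_j+\kappa)$. The function $\tilde u-w$ attains a positive maximum at some $(\bar t,\bar x)$ with $0<\bar t<T$.

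Let $i=i^+(\bar x)$ and let $B$ be a small ball around $\bar x$. Let $N$ be a compact neighbourhood of $(\bar t,\bar x)$ in $(0,T)\times(B\cap\oO_i)$. We maximize over $N\times N$ the function
\[
\tilde u(t,x)-w(s,y)-\frac{|t-s|^2+|x-y|^2}{2\e}-|t-\bar t|^2-|x-\bar x|^2 .
\]
As $\e\to0$, both maximum points tend to $(\bar t,\bar x)$, and $|x-y|^2/\e\to0$. Put $\sigma=(t-s)/\e$ and $\xi=(x-y)/\e$. Lemma \ref{Lbdry}, whose proof is local, gives
\[
-\sigma-2(t-\bar t)+K_i(x,\xi+2(x-\bar x))+\kappa\le0\le-\sigma+K_i(y,\xi).
\]
Therefore $\kappa\le2|t-\bar t|+2M|x-\bar x|+C|x-y|(1+|\xi|)$. The right-hand side tends to $0$, a contradiction.
\end{proof}

\section{Bilateral solutions and Zeno arrivals}\label{Slsc}
\begin{prpstn}\label{Puniq}
Under (NA), every bilateral solution $u$ with final cost $\vp$ equals $v$.
\end{prpstn}
\begin{proof}
\emph{Step 1: $u\ge v$.}
By the second inequality of \eqref{bil}, Theorem \ref{Tinv}(i) applies to $u+\eta$ and $\{1\}\times G$. From any $(t,x)$ we obtain a process along which $u+\eta$ does not exceed its initial value on $[t,T)$. Lower semi-continuity at time $T$ gives $u(t,x)\ge v(t,x)$.

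\emph{Step 2: one backward trajectory.}
We claim that for all $\tau\le T$ and $x\in\R^d$ there is a trajectory $\tilde y$ with $\tilde y(\tau)=x$ and
\begin{equation}\label{back}
u(s,\tilde y(s))\le u(\tau,x)+M(\tau-s)\qquad\text{for }0<s\le\tau .
\end{equation}
At every subgradient, the first inequality of \eqref{bil} provides a velocity $f$ in $F$ with $-\sigma-f\cdot\xi\le M$. For $\tau<T$, we can thus apply Theorem \ref{Tinv}(i) to $u+Mt$ and $-(\{1\}\times F)$. For $\tau=T$, we use this along a sequence realizing the lower limit in \eqref{fin}, and pass to the limit.

\emph{Step 3: $u\le v$.}
Let $(y,\eta)$ be a process on $[t,T]$. The set
\[
E=\{s\in[t,T]\,:\,u(s,y(s))+\eta(s)\le\vp(y(T))+\eta(T)\}
\]
is closed and contains $T$. It suffices to show that $\tau:=\min E$ equals $t$.

Suppose that $\tau>t$. Put $x=y(\tau)$ and $i=i^-(x)$, take a small ball $B(x,r)$, and take $\tilde y$ from Step 2. By (NA) and the reversed Lemma \ref{Ltrap}(iv), there is $0<h<\min\{\tau-t,r/M\}$ such that both $y$ and $\tilde y$ lie in $\Om_i$ on $[\tau-h,\tau)$. On this interval, $\dot y=f_i(y,\alpha)$ and $\dot\eta\ge\ell_i(y,\alpha)$ for a measurable control $\alpha$.

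For $0<\delta<h$, let $y_\delta$ solve $\dot y_\delta=f_i(y_\delta,\alpha)$ with $y_\delta(\tau-\delta)=\tilde y(\tau-\delta)$. By the reversed Lemma \ref{Ltrap}(ii), $y_\delta$ lies in $\Om_i$ on $[\tau-h,\tau-\delta]$. In this cell, Theorem \ref{Tinv}(ii) applies to $u+\eta$ and $-(\{1\}\times G_i)$. Together with \eqref{back}, it gives
\[
u(\tau-h,y_\delta(\tau-h))\le u(\tau,x)+M\delta+\int_{\tau-h}^{\tau-\delta}\ell_i(y_\delta,\alpha).
\]
As $\delta\to0$, $y_\delta\to y$ uniformly by Gronwall's inequality. Since $u$ is lsc, we obtain $\tau-h\in E$, a contradiction.
\end{proof}

\begin{prpstn}\label{Pnon}
If (NA) fails, some bounded lsc final cost has a bilateral solution different from $v$.
\end{prpstn}
\begin{proof}
After a shift in time, a trajectory $y^*$ has a Zeno arrival at a point $\bar x$ at time $T$. Let $i=i^-(\bar x)$, let $B=B(\bar x,r)$ be small, and fix $t_1\in(0,T)$ with $M(T-t_1)<r$. Set $R=2MT+1$, $\vp(\bar x)=0$ and $\vp=R$ elsewhere.

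Call a process on $[t,T]$ \emph{direct} if $y(T)=\bar x$ and $(\dot y,\dot\eta)\in G_i(y)$ a.e.\ on $[\max\{t,t_1\},T]$. By the reversed Lemma \ref{Ltrap}(iii), a direct process lies in $B\cap\oO_i$ on this interval. Assign the cost $\eta(T)-\eta(t)$ to direct processes and $R+\eta(T)-\eta(t)$ to the others. Let $u(t,x)$ be the least cost from $(t,x)$.

Uniform limits of direct processes are direct, also when the initial time varies. So $u$ is bounded and lsc, the least cost is attained, and $u(T,\cdot)=\vp$. We check the two properties in Lemma \ref{Lver}.

Property (a) holds along an optimal process, since final pieces of direct processes are direct. For (b), we put the arc of (b) in front of an optimal process from $(t,x)$. We only need that a direct process remains direct. This is clear if $t\le t_1$. If $t>t_1$, then $x\in B\cap\oO_i$, so $i^-(x)=i$ and the added arc is driven by $G_i$. Hence $u$ is a bilateral solution.

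By the reversed Lemma \ref{Ltrap}(iv), there is $s\in(t_1,T)$ with $y^*(s)\notin\oO_i$. No direct process starts from $(s,y^*(s))$. Therefore
\[
u(s,y^*(s))\ge R-MT>MT\ge v(s,y^*(s)).\qedhere
\]
\end{proof}

\section{Three crossing planes}\label{Sex}
In this section the cells are the eight orthants of $\R^3$, and coordinate indices are taken modulo $3$. Let $Q^+$ and $Q^-$ be the positive and the negative orthant. The other six are grouped in pairs into the wedges
\[
V_n=\{x\,:\,x_n>0>x_{n+1}\}.
\]
For parameters $p>0$ and $0<q<p+1$, we consider the field
\begin{equation}\label{field}
f=e_1+e_2+e_3\ \text{ in }Q^+\cup Q^-,\qquad f=p\,e_n+e_{n+1}-q\,e_{n+2}\ \text{ in }V_n .
\end{equation}

\subsection{Zeno spirals}
\begin{prpstn}\label{Pex}
The field \eqref{field} satisfies (HT), and its crossing graphs do not depend on $(p,q)$. Condition (ND) fails if and only if $q^2\ge4p$ and $p>1$. Condition (NA) fails if and only if $q^2\ge4p$ and $p<1$.
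\end{prpstn}
\begin{proof}
\emph{Step 1: transversality.}
The $j$-th component of $f$ is negative in $V_{j+1}$ and positive in all the other cells. The definition of $V_{j+1}$ does not involve $x_j$. So this component has the same sign on both sides of each wall in $\{x_j=0\}$, and the sign does not depend on $(p,q)$.

The positive $x_n$-axis is not adjacent to $V_{n+2}$, so the component $n+1$ is positive in all the cells around it. The negative $x_n$-axis is not adjacent to $V_n$, so the component $n+2$ is positive around it. Finally, the sum of the components of $f$ is $3$ or $p+1-q>0$, so $0\notin F(0)$. This proves (HT). The cell $Q^+$ has only entrances, and $Q^-$ has only exits.

\emph{Step 2: spirals.}
A point of the wall $W_n=\{x_n=0,\ x_{n+1}<0<x_{n+2}\}$ can be written as
\[
P_n=-\tau_n\,e_{n+1}+p\,\tau_{n-1}\,e_{n+2},\qquad \tau_{n-1},\tau_n>0 .
\]
The trajectory from $P_n$ crosses $V_n$ in time $\tau_n$. It reaches $P_{n+1}=-\tau_{n+1}e_{n+2}+p\,\tau_ne_n$, where
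\begin{equation}\label{rec}
\tau_{n+1}=q\,\tau_n-p\,\tau_{n-1}.
\end{equation}
Thus every positive solution of \eqref{rec} defines a spiral trajectory.

Let $\mu_1,\mu_2$ be the roots of $\mu^2-q\mu+p$. If $q^2\ge4p$, they are positive and $(\mu_1-1)(\mu_2-1)=p+1-q>0$. So either $p>1$ and both exceed $1$, or $p<1$ and both are below $1$. The solution $\tau_n=\mu_1^n$, $n\in\Z$, gives a Zeno departure from $0$ in the first case and a Zeno arrival at $0$ in the second.

\emph{Step 3: the converse.}
Away from $0$, each crossing graph is a vertex, an edge or a square with a sink, and so has no directed cycle. By Proposition \ref{Pacyc}, a Zeno departure or arrival can occur only at $0$. Consider one, on a short open time interval $J$ adjacent to the accumulation time.

On $J$ the trajectory avoids $0$ and has isolated contacts. It also avoids $Q^+$ and $Q^-$: one by Lemma \ref{Ltrap}(iv) or its reversed form, and the other because $x_1+x_2+x_3$ increases. It can leave $V_n$ only at a point with $x_{n+1}=0<x_n$. There $x_{n+2}<0$, since otherwise it would enter $Q^+$. So it leaves through $W_{n+1}$.

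Each passage through an open wedge contains at most one contact, so there are infinitely many passages. Their durations form a positive summable solution of \eqref{rec}. It is indexed by a left half-line of $\Z$ for a departure, and by a right half-line for an arrival. If $q^2<4p$, no solution is positive on a half-line. If $q^2\ge4p$, summability forces the roots to exceed $1$ for a departure, and to be below $1$ for an arrival.
\end{proof}

The spirals are not an effect of the symmetry or of the constant coefficients.

\begin{prpstn}\label{Prob}
Let $(p,q)=(6,5)$ and $\e=1/40$. Assume (HF), and suppose that every element of $F_i(x)$ is within $\e$ of the value of \eqref{field} in $\Om_i$, for all $i$ and $x$. Then (HT) holds and (ND) fails.
\end{prpstn}
\begin{proof}
The strict inequalities of Step 1 above persist. Consider a trajectory starting from $-b\,e_{n+1}+c\,e_{n+2}$, with $0<c\le\frac52b$. It crosses $V_n$ in a time $\tau\ge b/(1+\e)$ and reaches $-b'e_{n+2}+c'e_n$, where
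\[
0<c'\le(6+\e)\tau,\qquad b'\ge(5-\e)\tau-c\ge\Big(\frac52-\frac72\e\Big)\tau .
\]
For $\e=1/40$ this gives $c'\le\frac52b'$ and $b'\ge b$. By induction, the trajectory never enters $Q^+$. Letting $b=c\to0$, we obtain a trajectory from $0$ which never enters the open set $Q^+$. It has a Zeno departure by Lemma \ref{Ltrap}(iv).
\end{proof}

\subsection{Failure of all bilateral junction conditions}
Define the \emph{lower data} of a function $u$ at $(t,x)$ to consist of the value $u(t,x)$, the set $D^-u(t,x)$, and the subdifferentials at $(t,x)$ of the restrictions of $u$ to $(0,T)\times\overline\M$, for all strata with $x\in\overline\M$. Tangential and essential junction conditions of bilateral type are conditions on these data.

\begin{prpstn}\label{Pno}
Take \eqref{field} with $(p,q)=(1/6,5/6)$, and $\ell_i=\vp=0$, so that $v=0$. There is a bounded lsc function $u\not\equiv0$, vanishing for $t\ge T/2$, with the following property. At every $(t,x)$ with $t<T$, $u$ has the same lower data as a value function of this system, for some horizon and some bounded lsc final cost.
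\end{prpstn}
Thus any condition on lower data which all value functions satisfy is also satisfied by $u$.
\begin{proof}
The roots are $1/2$ and $1/3$. Let $\C\subset\R^3\setminus\{0\}$ be the union of the spirals given by $\tau_n=b\,2^{-n}+c\,3^{-n}$, $n\in\Z$, with $b,c>0$. For each $n$, the points $P_n$ fill an open subset of $W_n$, so $\C$ is open. The segments $[P_n,P_{n+1}]$ do not meet the coordinate axes. Hence the spirals cross only walls, and a trajectory meeting $\C$ follows a spiral in both time directions as long as it avoids $0$. The time $\vartheta(x)$ needed to reach $0$ is continuous on $\C$. We let $u$ be the indicator function of the nonempty open set
\[
\{(t,x)\,:\,x\in\C,\ t+\vartheta(x)<T/2\}.
\]

The function $u$ is constant along trajectories which avoid $0$. Near a point $(t,x)$ with $x\ne0$, it therefore coincides with the value function of horizon $t+\delta$ and final cost $u(t+\delta,\cdot)$, for small $\delta>0$.

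At $(t,0)$ we compare $u$ with $v=0$. Let $K$ be $\R^3$ or the closure of a stratum. It is a convex cone generated by coordinate half-axes. We have $u\ge0$, and $u$ vanishes on the axes at all times. So the subdifferential at $(t,0)$ of the restriction of $u$ to $(0,T)\times K$ is
\[
\{(0,\xi)\,:\,\xi\cdot z\le0\text{ for all }z\in K\}.
\]
This is also the subdifferential of the restriction of $v$.
\end{proof}

\begin{rmrk}\label{Ress}
Take $(p,q)=(6,5)$ and $\vp=0$, with running cost $1$ in $Q^+\cup Q^-$ and $0$ in the wedges. Then $v\ge0$, and the spiral $\tau_n=2^n$ gives $v(t,0)=0$. Hence $0\in D^-v(t,0)$. The only essential velocity at the origin, in the sense of \cite{BW,GRZ}, is $e_1+e_2+e_3$, and its cost is $1$. So the essential Hamiltonian satisfies $H^E(0,0)=-1$, and $v$ is not a supersolution of the essential equation.

Consequently, the implication (i)$\Rightarrow$(ii) of \cite[Theorem 3.1]{GRZ} fails when three hyperplanes cross. The same is true of the approximation by regular trajectories with the same endpoint in \cite[Lemma B.5]{GRZ}. Indeed, for $(p,q)=(1/6,5/6)$, a trajectory reaching $0$ with finitely many contacts lies in $\overline{Q^-}$, and so cannot start arbitrarily near a given point of $\C$. We use the numbering of the 2017 preprint, and read its Lipschitz hypothesis as a condition on the continuous extension of the dynamics of each cell.
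\end{rmrk}

\section{Proof of the main results}\label{Sproof}
\begin{proof}[Proof of Theorem \ref{Tsink}]
Part (i) is Proposition \ref{Psink} and its reversed form. The first claim of (ii) is Proposition \ref{Pacyc}. If $k\le2$, the graph is a vertex, an edge or a polygon. A polygon with a sink has no directed cycle.

Now let $k\ge3$ and suppose that exactly $k+1$ cells meet at $x$. Modulo $\T(x)$, each cone $C_i$ is pointed and has dimension $k$. It has at least $k$ facets, and they are shared with distinct cells. So it has exactly $k$, it is simplicial, and $\Gr(x)$ is a tournament. Given three cells, the two facets that the first shares with the others meet in a face of codimension two. The three cells therefore belong to the graph of a stratum of codimension two, and do not form a directed triangle. A tournament without directed triangles has no directed cycle.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Tcont}]
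The implication (i)$\Rightarrow$(ii) is Proposition \ref{Pcomp}.

For (ii)$\Rightarrow$(iii), note that $v$ is an Ishii supersolution for $(H_i)$ by Lemma \ref{Lver}. We recall why its usc envelope $v^*$ is a subsolution. Otherwise there are a function $\psi\in C^1$ touching $v^*$ from above at some $(t,x)$, a number $\kappa>0$ and controls $a_i$, $i\in I(x)$, such that
\[
\partial_t\psi+f_i(\cdot,a_i)\cdot D\psi+\ell_i(\cdot,a_i)\le-\kappa\qquad\text{near }(t,x).
\]
Take $(t_n,x_n)\to(t,x)$ with $v(t_n,x_n)\to v^*(t,x)$. From these points, follow a solution of $(\dot y,\dot\eta)\in\co\{(f_i,\ell_i)(y,a_i):i\in I(y)\}$ for a fixed short time $h$. Dynamic programming gives $v(t_n,x_n)\le\psi(t_n,x_n)-\kappa h$, which is absurd in the limit. For continuous $\vp$, the bounds in (HF) give $v^*(T,\cdot)=\vp$. So (ii) yields $v^*\le v$.

A continuous $v$ is a subsolution and a supersolution by the above, so (iii)$\Rightarrow$(iv).

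For (iv)$\Rightarrow$(i), suppose that $y$ has a Zeno departure from $\bar x=y(0)$. Let $i=i^+(\bar x)$ and let $B(\bar x,r)$ be small. By Lemma \ref{Ltrap}(iv), there is $0<s<\min\{T,r/(2M)\}$ with $y(s)\notin\oO_i$. Choose a bounded Lipschitz $\vp$ with $\vp(y(s))=0$ and $\vp=2MT+1$ on $\oO_i$. Then $v(T-s,\bar x)\le MT$. By Lemma \ref{Ltrap}(ii), $v(T-s,\cdot)\ge MT+1$ on $\Om_i\cap B(\bar x,r/2)$. Thus $v$ is discontinuous, and by Proposition \ref{Pcont} the system \eqref{HJB} has no continuous solution.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Tlsc}]
Combine Lemma \ref{Lver} with Propositions \ref{Puniq} and \ref{Pnon}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Tarr}]
If there is no stratum of codimension three, all strata have codimension at most two, and Theorem \ref{Tsink} applies.

Otherwise three of the hyperplanes have independent normals. In suitable affine coordinates they are $\{x_j=0\}$, $j=1,2,3$. Extend the field \eqref{field}, with $(p,q)=(6,5)$, by zero components. Add a constant vector of length at most $1/40$, chosen so that none of the four resulting vectors is parallel to a hyperplane of the arrangement.

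On the three chosen hyperplanes, (HT) follows from Proposition \ref{Prob}, since refining a partition can only reduce tangent spaces. At the other points of $\Gamma$, $F(x)$ is one of the four vectors, so (HT) holds as well. The Zeno departure given by Proposition \ref{Prob} lifts to $\R^d$. The opposite field has a Zeno arrival.
\end{proof}

\section{Stability result}\label{Sstab}
Under (ND), the solution does not depend on the way in which the cells are blended. The following statement also gives existence for nonconvex Hamiltonians.

\begin{thrm}
Assume (H1), (HF), (HT), (ND), (HK), and let $\vp$ be bounded and Lipschitz. Let $(\lambda^\e_i)$ be any Lipschitz partition of unity with $\lambda_i^\e=0$ at distance more than $\e$ from $\Om_i$. Let $u^\e$ be the bounded viscosity solution of
\[
-\partial_tu^\e+\sum_i\lambda_i^\e(x)K_i(x,Du^\e)=0,\qquad u^\e(T,\cdot)=\vp .
\]
As $\e\to0$, $u^\e$ converges locally uniformly to the unique continuous Ishii solution with final value $\vp$. If $K_i=H_i$, the limit is $v$.
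\end{thrm}
\begin{proof}
The classical comparison principle gives $|u^\e-\vp|\le(C+M\operatorname{Lip}\vp)(T-t)$. By the method of half-relaxed limits \cite[Section 6]{CIL}, the upper and lower limits of $u^\e$ are an Ishii subsolution and an Ishii supersolution. Both equal $\vp$ at time $T$, so they coincide by Proposition \ref{Pcomp}. The last claim follows from Proposition \ref{Pcont}.
\end{proof}

\appendix
\section{Appendix: invariance theorems}
The following results are taken from \cite[Section 4.6]{CLSW}. There the inequalities are required only for proximal subgradients, which belong to $D^-w$.

\begin{thrm}\label{Tinv}
Let $O\subset\R^N$ be open and let $w:O\to\R$ be lsc. Let $\Phi$ be a bounded usc multifunction on $\R^N$ with nonempty compact convex values.
\begin{enumerate}[(i)]
\item Suppose that $\min_{Z\in\Phi(X)}P\cdot Z\le0$ for all $X\in O$ and $P\in D^-w(X)$. Then from every $X_0\in O$ starts a solution of $\dot X\in\Phi(X)$ with $w(X(s))\le w(X_0)$ until it leaves $O$.
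\item Suppose that $\Phi$ is Lipschitz and that $\max_{Z\in\Phi(X)}P\cdot Z\le0$ for all $X\in O$ and $P\in D^-w(X)$. Then $w$ is nonincreasing along every solution contained in $O$.
\end{enumerate}
\end{thrm}

\end{document}
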